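# A SHORT PROOF OF CONSISTENCY FOR GENERALIZED AND KERNEL OPTIMAL MATCHING

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Kallus's consistency theorem for generalized optimal matching (GOM), in both its general and its kernel form. One inequality bounds the estimation error by the chance imbalance between the two arms of a randomized experiment. Consistency for B-convex norms, $\sqrt n$-consistency for well-specified kernels, and model-free consistency for universal kernels are all read off from it. For kernels, the chance imbalance is given by Pythagoras' theorem. For B-convex norms, it contracts by a fixed factor whenever the arms are enlarged by a fixed factor. This elementary observation replaces both the Banach-space law of large numbers and the duality theorem on which the original proof rests, and it yields a polynomial rate.

**1. Introduction.** Matching methods estimate a causal effect by selecting or reweighting control units until they resemble the treated units [1]. Kallus [2] showed that many of them minimize a worst-case bias over a ball of functions plus a variance penalty. He called this class generalized optimal matching (GOM), and its subclass based on a reproducing kernel Hilbert space (RKHS) kernel optimal matching (KOM). His main guarantee is consistency. GOM is consistent when the norm is B-convex and the outcome model is correct [2, Thm. 9]. KOM is $\sqrt n$-consistent when the model is correct, and consistent without a model when the kernel is universal [2, Thm. 13]. (Numbering and descriptions of proofs refer to the arXiv version.)

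The original proofs compare the optimal weights with a random subset of the controls and then follow three separate routes. The general case, which has a precursor in [3], uses Bochner integrals, Beck's strong law of large numbers [4], and the theorem that B-convexity passes to the dual space [5]. The well-specified kernel case uses two rounds of replicate samples, Rademacher symmetrization, and an induction on the parallelogram law. The universal case adds an approximation argument carried out in tail probabilities.

Related arguments cover parts of these results. Yu and Szepesvári [6] trade approximation error against RKHS norm for box-constrained weights, with bounded outcomes on a compact space. Hirshberg, Maleki, and Zubizarreta [7, Sec. 1.1] describe a short route to the $\sqrt n$ rate that compares with inverse propensity weights and invokes symmetrization and contraction inequalities. Kallus and Santacatterina [8] extend that rate to other estimands. These analyses concern continuous weights, whereas the theorems of [2] also allow matching by subsets, for which inverse propensity weights are generally infeasible.

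In this paper, we derive all three conclusions from one inequality (Thm. 1). The norm enters it through the imbalance between two equally large samples from the same distribution. Swapping two such samples flips the sign of their difference, and this symmetry lets us bound the imbalance directly from the definition of the norm (Thm. 2). We use no result of [2] and no theorem on Banach-space geometry or empirical processes.

Several ideas are borrowed. The random subset of controls is Kallus's, and splitting the error at an approximating function appears in [2, 6]. The kernel variance calculation is standard. Indexing functionals by sign patterns is the classical device behind the duality of B-convexity [5], and iterating a fixed gain over blocks underlies Pisier's theorem that B-convex spaces have nontrivial type [9, 10]. We merge these two devices into one estimate, so that neither theorem is needed.

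**2. Reducing Matching to a Randomized Experiment.** In this section we recall the framework of [2] and state the error bound.

2.1. *Setting.* Let $(X_i,T_i,Y_i(0),Y_i(1))$, $i=1,\dots,n$, be iid copies of covariates $X\in\mathcal X$, a treatment $T\in\{0,1\}$, and real potential outcomes, of which $Y_i=Y_i(T_i)$ is observed. Write $\mathcal T_t=\{i:T_i=t\}$, $n_t=|\mathcal T_t|$, and

$$p(x)=\mathbb P(T=1\mid X=x),\qquad f_0(x)=\mathbb E[Y(0)\mid X=x],\qquad \epsilon_i=Y_i(0)-f_0(X_i).$$

Let $\pi=\mathbb P(T=1)>0$ and let $Q$ be the law of $X$ given $T=1$. The space $L_2$ is taken under the marginal law of $X$.

ASSUMPTION 1. $\mathbb E[Y(0)\mid X,T]=f_0(X)$.

ASSUMPTION 2. *For some $\alpha>0$, $1-p(X)\ge\alpha$ almost surely.*

The estimand and its estimator with control weights $W\in\mathbb R^{\mathcal T_0}$ are

$$\mathrm{SATT}=\frac1{n_1}\sum_{i\in\mathcal T_1}(Y_i(1)-Y_i(0)),\qquad \hat\tau_W=\frac1{n_1}\sum_{i\in\mathcal T_1}Y_i-\sum_{i\in\mathcal T_0}W_iY_i.$$

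Setting $w_i=1/n_1$ on $\mathcal T_1$ and $w_i=-W_i$ on $\mathcal T_0$, we have

$$\hat\tau_W-\mathrm{SATT}=B(W;f_0)+\sum_{i=1}^n w_i\epsilon_i,\qquad\text{where } B(W;f)=\sum_{i=1}^n w_if(X_i).\tag{2.1}$$

2.2. *Generalized Optimal Matching.* Let $\|\cdot\|$ be a seminorm with values in $[0,\infty]$ on the functions $\mathcal X\to\mathbb R$. For a linear functional $L$, put $\|L\|_*=\sup_{\|f\|\le1}L(f)$. The *imbalance* of $W$ is $\mathfrak B(W)=\|B(W;\cdot)\|_*$.

DEFINITION 1. Let $\mathcal W$ be a set of weights on which $\mathfrak B$ is finite. The method $\mathrm{GOM}(\mathcal W,\|\cdot\|,\lambda)$ selects, as a function of the covariates and treatments alone,

$$W\in\operatorname*{argmin}_{W'\in\mathcal W}\ \mathfrak B^2(W')+\lambda\|W'\|_2^2.$$

It is called $\mathrm{KOM}(\mathcal W,\mathcal K,\lambda)$ when $\|\cdot\|$ is the RKHS norm of a positive semidefinite kernel $\mathcal K$.

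The set $\mathcal W^{\rm subsets}$ consists of the uniform distributions on nonempty subsets of $\mathcal T_0$. Let $\|[g]\|=\inf_h\|g+h\|$, where $h$ ranges over the functions with $B(W;h)=0$ for every sample and every $W\in\mathcal W$. Whenever $\|[g]\|<\infty$, homogeneity gives

$$|B(W;g)|\le\|[g]\|\,\mathfrak B(W).\tag{2.2}$$

As is implicit in [2], kernels, the suprema we write, and the selected minimizers are taken to be measurable.

2.3. *The Error Bound.* Consider an experiment whose arms have covariates $U_1,\dots,U_k$ and $U'_1,\dots,U'_k$, all iid from $Q$. We define its *chance imbalance* as

$$a_k=\mathbb E\|\Delta_k\|_*^2,\qquad\text{where }\Delta_k(f)=\frac1k\sum_{i=1}^k\big(f(U_i)-f(U'_i)\big).$$

THEOREM 1. *Suppose Asns. 1 and 2 hold, together with the following:*

(i) *$W$ is selected by $\mathrm{GOM}(\mathcal W,\|\cdot\|,\lambda_n)$ for each $n$;*

(ii) *$0<\underline\lambda\le\lambda_n\le\overline\lambda<\infty$;*

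(iii) *$\mathcal W^{\rm subsets}\subseteq\mathcal W$;*

(iv) *$\mathrm{Var}(Y(0)\mid X)\le\sigma^2<\infty$ almost surely.*

*Let $\beta=\alpha\pi/2$. There are a constant $C$ and events $G_n$ with $\mathbb P(G_n)\to1$ such that, for every $n$, every integer $1\le k\le\beta n$, and every measurable $g$,*

$$\mathbb E\big[|\hat\tau_W-\mathrm{SATT}|\,\mathbb I_{G_n}\big]\le C\sqrt{a_k+1/k}\,\Big(1+\|[g]\|+\sqrt n\,\|f_0-g\|_{L_2}\Big).\tag{2.3}$$

The reason is that, by overlap, the study contains an experiment with $k$ units per arm. Its control arm is a feasible match, so the optimal weights do at least as well.

**3. Consistency.** In this section we bound $a_k$ and state the two consistency theorems that result.

3.1. *Chance Imbalance.* The general case relies on the following condition.

DEFINITION 2. The seminorm $\|\cdot\|$ is *B-convex*, with parameters $N\in\mathbb N$ and $\eta<N$, if any $g_1,\dots,g_N$ in its unit ball satisfy $\|\sum_js_jg_j\|\le\eta$ for some $s\in\{\pm1\}^N$.

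THEOREM 2. (a) *If $\|\cdot\|$ is the RKHS norm of $\mathcal K$ and $\mathbb E[\mathcal K(X,X)\mid T=1]<\infty$, then $a_k=a_1/k<\infty$.*

(b) *If $\|\cdot\|$ is B-convex and $a_1<\infty$, then $a_{mk}\le\theta a_k$ for all $k$, where $m=2^N$ and $\theta\in(0,1)$ depends only on $N$ and $\eta$.*

3.2. *Consistency of GOM.* Taking $g=f_0$ in eq. (2.3) gives [2, Thm. 9], with a rate in addition.

THEOREM 3. *Suppose the conditions of Thm. 1 hold, together with the following:*

(v) *$\|\cdot\|$ is B-convex;*

(vi) *$\mathbb E[\sup_{\|f\|\le1}(f(X_1)-f(X_2))^2\mid T_1=T_2=1]<\infty$, that is, $a_1<\infty$;*

(vii) *$\|[f_0]\|<\infty$.*

*Then $\hat\tau_W-\mathrm{SATT}=O_p(n^{-\kappa})=o_p(1)$, for some $\kappa>0$ depending only on $N$ and $\eta$.*

3.3. *Consistency of KOM.* For a kernel norm, the factor $\sqrt{a_k+1/k}$ cancels the $\sqrt n$ in eq. (2.3). It then suffices that $g$ approximate $f_0$.

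DEFINITION 3. A kernel $\mathcal K$ on a Hausdorff space is *$C_0$-universal* if every compactly supported continuous function is a uniform limit of finite linear combinations of the functions $\mathcal K(x,\cdot)$.

Wherever universality is invoked, we take $\mathcal X$ to be locally compact, the law of $X$ to be a regular Borel measure, and $f_0$ to lie in $L_2$. The first two conditions are automatic on $\mathbb R^d$. All three are tacit in the statement of [2, Thm. 13(b)] and are used in its proof. We return to them in Sec. 4.1. The next result is [2, Thm. 13].

THEOREM 4. *Suppose the conditions of Thm. 1 hold for $\mathrm{KOM}(\mathcal W,\mathcal K,\lambda_n)$ and that $\mathbb E[\mathcal K(X,X)\mid T=1]<\infty$.*

(a) *If $\|[f_0]\|<\infty$, then $\hat\tau_W-\mathrm{SATT}=O_p(n^{-1/2})$.*

(b) *If $\mathcal K$ is $C_0$-universal, then $\hat\tau_W-\mathrm{SATT}=o_p(1)$.*

**4. The Role of the Hypotheses.** In this section we make two further observations. Neither is used in proving Thms. 1–4.

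4.1. *The Tacit Conditions.* Some topological condition is needed in Thm. 4(b). On an infinite-dimensional Hilbert space the only compactly supported continuous function is zero, so even the zero kernel satisfies Def. 3. The condition $f_0\in L_2$ cannot be dropped either, even for integrable outcomes.

EXAMPLE 1. Let $\mathcal X=\{u_j,v_j:j\ge1\}$ be discrete, with

$$\mathbb P(X=u_j,T=1)=\mathbb P(X=u_j,T=0)=2^{-j}/3,\qquad\mathbb P(X=v_j,T=0)=4^{-j}.$$

Let $Y(0)=Y(1)=f_0(X)$, where $f_0(u_j)=0$ and $f_0(v_j)=4^j/j^2$. Then $\mathbb E|Y(0)|<\infty$. Let $\mathcal K$ be block diagonal, with block $\left(\begin{smallmatrix}1&j^2\\ j^2&j^4+1\end{smallmatrix}\right)$ on $(u_j,v_j)$. The blocks are invertible, so $\mathcal K$ is $C_0$-universal. With $\mathcal W=\mathbb R^{\mathcal T_0}$ and $\lambda_n=1$, every hypothesis of Thm. 4(b) holds except $f_0\in L_2$.

The objective separates over blocks. In block $j$, let $q$ be the fraction of treated units at $u_j$. Let $r,r'$ count the controls at $u_j,v_j$, and let $A,A'$ be their total weights. Controls at the same point receive equal weight, so $A,A'$ minimize

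$$(q-A-j^2A')^2+A'^2+A^2/r+A'^2/r',$$

where an empty group has zero weight and zero penalty. The solution has

$$A'=\frac{b\,j^2q}{1+r+b\,j^4}\ge0,\qquad b=\frac{r'}{1+r'}.$$

Thus each block adds a nonnegative amount $A'f_0(v_j)$ to $\mathrm{SATT}-\hat\tau_W$. Along $n=4^j$, both $2^jq$ and $3r/2^j$ tend to $1$ in probability, so block $j$ adds $3b(1+o_p(1))$. Since $\mathbb P(b\ge1/2)=1-(1-1/n)^n\to1-1/e$, the estimator is inconsistent.

4.2. *Separability in Place of B-convexity.* The Lipschitz seminorm on $\mathbb R^d$, which underlies nearest-neighbor matching, is not B-convex. Indeed, if $g_j$ is a function of the first coordinate whose derivative is the $j$th Rademacher function, then every signed sum of $g_1,\dots,g_N$ has Lipschitz constant $N$. Thm. 1 still applies, and the finite approximation behind Mourier's law of large numbers [11] gives the following.

THEOREM 5. *In Thm. 3, replace (v) by the condition that $\delta(x,x')=\sup_{\|f\|\le1}|f(x)-f(x')|$ is a finite pseudo-metric under which $\mathcal X$ is separable. Then $\hat\tau_W-\mathrm{SATT}=o_p(1)$.*

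**5. Conclusion.** We showed that the consistency of GOM and KOM follows from one comparison with a randomized experiment contained in the data. Beyond that comparison, the kernel case needs a variance identity and the density of continuous functions, and the B-convex case needs one contraction inequality. The argument is the same for subset, simplex, and unrestricted weights.

## APPENDIX A: PROOFS

PROOF OF THM. 1. Assume the right-hand side of eq. (2.3) is finite. Put $\rho^2=a_k+1/k$, and let $\lesssim$ hide constants depending only on $\alpha,\pi,\sigma,\underline\lambda,\overline\lambda$.

*The comparison.* Using independent auxiliary coins, mark each control with probability $\alpha p(X_i)/(1-p(X_i))\le1$. Given $X_i$, unit $i$ is treated with probability $p(X_i)$ and is a marked control with probability $\alpha p(X_i)$. These are proportional. Hence, given which units are treated and which are marked, the covariates of all these units are iid from $Q$.

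Let $G_n$ be the event that both groups have at least $\beta n$ members. Their expected proportions $\pi$ and $\alpha\pi$ exceed $\beta$, so $\mathbb P(G_n)\to1$. Write $\mathbb E_G[Z]=\mathbb E[Z\,\mathbb I_{G_n}]$.

On $G_n$, let $\tilde W$ be uniform on the set $S$ of the first $k$ marked controls. Then $B(\tilde W;\cdot)$ is the average, over all $k$-element sets $I\subseteq\mathcal T_1$, of the functionals

$$f\mapsto\frac1k\sum_{i\in I}f(X_i)-\frac1k\sum_{i\in S}f(X_i).$$

Each is conditionally distributed as $\Delta_k$, so convexity of $\|\cdot\|_*^2$ gives $\mathbb E_G\,\mathfrak B^2(\tilde W)\le a_k$. Since $\tilde W$ is feasible and $\|\tilde W\|_2^2=1/k$, optimality of $W$ yields

$$\mathbb E_G\big[\mathfrak B^2(W)+\underline\lambda\|W\|_2^2\big]\le a_k+\overline\lambda/k.$$

As $\|w\|_2^2=\|W\|_2^2+1/n_1$ and $n_1\ge k$ on $G_n$, we obtain

$$\mathbb E_G\,\mathfrak B^2(W)\lesssim\rho^2,\qquad\mathbb E_G\|w\|_2^2\lesssim\rho^2.\tag{A.1}$$

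*The error.* By eqs. (2.1) and (2.2) and the Cauchy–Schwarz inequality,

$$|\hat\tau_W-\mathrm{SATT}|\le\|[g]\|\,\mathfrak B(W)+\|w\|_2\Big(\sum_i(f_0-g)^2(X_i)\Big)^{1/2}+\Big|\sum_iw_i\epsilon_i\Big|.$$

Apply $\mathbb E_G$. By eq. (A.1) and Cauchy–Schwarz, the first two terms contribute $\lesssim\rho\|[g]\|$ and $\lesssim\rho\sqrt n\|f_0-g\|_{L_2}$.

For the third term, condition on all covariates, treatments, and marks. This fixes $w$ and $G_n$. The $\epsilon_i$ are then independent and, by Asn. 1, centered, with variances $\nu_i=\mathbb E[\epsilon_i^2\mid X_i,T_i]$. Condition (iv) says that $\mathbb E[\nu_i\mid X_i]\le\sigma^2$, so Asn. 2 gives $\nu_i\le\sigma^2/\alpha$ for controls. Treated units have $w_i\le1/(\beta n)$ on $G_n$. Therefore

$$\mathbb E_G\Big(\sum_iw_i\epsilon_i\Big)^2=\mathbb E_G\sum_iw_i^2\nu_i\le\frac{\sigma^2}{\alpha}\,\mathbb E_G\|W\|_2^2+\frac{n\sigma^2}{(\beta n)^2}\lesssim\rho^2,$$

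and the third term contributes $\lesssim\rho$. $\square$

PROOF OF THM. 2. (a) In the RKHS, $\Delta_k$ is represented by $k^{-1}\sum_i\xi_i$, where $\xi_i=\mathcal K(U_i,\cdot)-\mathcal K(U'_i,\cdot)$. We have $a_1=\mathbb E\|\xi_1\|^2\le4\,\mathbb E\mathcal K(U_1,U_1)<\infty$. For $i\ne j$, swapping $U_i$ with $U'_i$ shows that $\mathbb E\langle\xi_i,\xi_j\rangle=0$. Hence $a_k=a_1/k$.

(b) Take $m=2^N$ independent copies $L_s$ of $\Delta_k$, indexed by $s\in\{\pm1\}^N$. Swapping the arms of a copy changes its sign and preserves its law. So each of the functionals

$$M_j=\frac1m\sum_ss_jL_s,\qquad j=1,\dots,N,$$

is distributed as $\Delta_{mk}$. The numbers $t_s=\|L_s\|_*$ are almost surely finite. Let $\bar t$ be their mean and $t_{\min}$ their minimum, and put $c=(1-\eta/N)/m>0$.

Let $g_1,\dots,g_N$ lie in the unit ball. The $m$ functions $h_s=N^{-1}\sum_js_jg_j$ have norm at most $1$, and by B-convexity one of them has norm at most $\eta/N$. Exchanging the order of summation,

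$$\frac1N\sum_jM_j(g_j)=\frac1m\sum_sL_s(h_s)\le\bar t-c\,t_{\min}.$$

Taking the supremum over each $g_j$ gives $N^{-1}\sum_j\|M_j\|_*\le\bar t-c\,t_{\min}$. Since also $\|M_j\|_*\le\bar t$,

$$\frac1N\sum_j\|M_j\|_*^2\le\bar t\,(\bar t-c\,t_{\min})\le\theta\cdot\frac1m\sum_st_s^2.\tag{A.2}$$

The last step holds by homogeneity, with $\theta$ defined as the maximum of $\bar t(\bar t-c\,t_{\min})$ over the compact set $\{t\in[0,\infty)^m:m^{-1}\sum_st_s^2=1\}$. On this set $\bar t<1$ except at $t=(1,\dots,1)$, where the value is $1-c$. Thus $0<\theta<1$. Taking expectations in eq. (A.2) gives $a_{mk}\le\theta a_k$. $\square$

PROOF OF THM. 3. Let $k=m^r$ be the largest power of $m$ not exceeding $\beta n$, so that $k>\beta n/m$. Thm. 2(b) gives $a_k\le\theta^ra_1$. Hence $a_k+1/k=O(n^{-2\kappa})$ with $2\kappa=\min\{1,\log_m(1/\theta)\}$. Take $g=f_0$ in eq. (2.3), and use Markov's inequality and $\mathbb P(G_n)\to1$. $\square$

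PROOF OF THM. 4. Let $k=\lfloor\beta n\rfloor$. By Thms. 1 and 2(a), for all $n\ge1/\beta$ and a constant $C'$ independent of $n$ and $g$,

$$\mathbb E\big[|\hat\tau_W-\mathrm{SATT}|\,\mathbb I_{G_n}\big]\le C'\Big(\frac{1+\|[g]\|}{\sqrt n}+\|f_0-g\|_{L_2}\Big).$$

For (a), take $g=f_0$ and use Markov's inequality as before.

For (b), the limit superior of the left-hand side is at most $C'\|f_0-g\|_{L_2}$ for every $g$ in the RKHS, so it suffices to make this distance arbitrarily small. By universality, the RKHS approximates every compactly supported continuous function uniformly, and hence in $L_2$. Such functions are dense in $L_2$ [12, Thm. 3.14]: by regularity, each Borel set lies between a compact set and an open set of nearly equal probability, and a Urysohn function for that pair approximates its indicator. $\square$

PROOF OF THM. 5. By eq. (2.3) with $g=f_0$ and $k=\lfloor\beta n\rfloor$, it suffices to show $a_k\to0$. Let $z_1,z_2,\dots$ be $\delta$-dense. Condition (vi), Fubini's theorem, and the triangle inequality give $\mathbb E\,\delta(U_1,z_1)^2<\infty$. By dominated convergence, $e_J^2=\mathbb E\min_{j\le J}\delta(U_1,z_j)^2\to0$.

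Move each sample point to the first of its nearest points among $z_1,\dots,z_J$. This changes $\|\Delta_k\|_*$ by at most $2e_J$ in root mean square. The resulting functional is $f\mapsto\sum_{j\le J}D_j(f(z_j)-f(z_1))$, where $D_j$ is the difference between the two arms' proportions at $z_j$, and $\mathbb ED_j^2\le1/k$. Thus

$$\sqrt{a_k}\le2e_J+k^{-1/2}\sum_{j\le J}\delta(z_j,z_1).$$

Let $k\to\infty$ and then $J\to\infty$. $\square$
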